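\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newcommand{\X}{{\mathcal X}}
\newcommand{\data}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\radem}{{\mathcal R}}
\newcommand{\risk}{{\mathbf R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent Proof: }
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Falsification and feasible prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
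\maketitle

\begin{abstract}
Entropy and Rademacher complexity can both be read as counts of the hypotheses that a theory falsifies. For large probabilistic theories, entropy promises polynomially smaller risk than empirical risk minimization delivers. We show that no feasible learner built on risk minimization keeps this promise. For convex theories with entropy of order $\gamma^{-p}$ at resolution $\gamma$, where $p>2$, the best risk attainable from $l$ examples and $e^q$ minimizations is, up to constants, $\min\{l^{-1/p},q^{-2/p}\}+l^{-2/(p+2)}$. Thus $e^{\sqrt l}$ minimizations give no better rate than one. Moreover, \emph{every} symmetric convex theory is a small perturbation and one predictor away from a theory on which the Rademacher bound is optimal, up to a logarithm. Finally, a gap remains when the learner can read the theory's definition: there are convex theories on which least squares takes polynomial time, but attaining the minimax rate is NP-hard.
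\end{abstract}

\section{Introduction}

This note asks which of a theory's falsifications a learner can convert into predictions with a feasible amount of work. The answer separates two standard measures of capacity.

Popper valued a theory by what it forbids \cite{popper}. Balduzzi \cite{b11} made the idea quantitative using the \emph{min-risk}, the mechanism that takes labeled data to the smallest error the theory can achieve on them. He showed that VC-entropy counts the labelings a theory cannot fit, and determines the message length of the true hypothesis, whereas Rademacher complexity records the expected min-risk on random labels. He later called these \emph{hard} and \emph{soft} falsifiability \cite{b14}. On his account both are physical facts, produced by the act of minimizing risk, and both guarantee future performance.

For deterministic classifiers the two counts go together: small VC-entropy implies small Rademacher complexity. They come apart once a theory predicts probabilities. Suppose a theory contains about $\exp(\gamma^{-p})$ distinguishable predictors at resolution $\gamma$, with $p>2$. The hard count guarantees that $l$ examples suffice for squared error $l^{-2/(p+2)}$. The soft count guarantees only $l^{-1/p}$, and the empirical risk minimizer can really be that bad. The learner that attains the better rate writes down a codebook for the whole theory, and so takes exponential time.

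One could hope that the fault lies in minimizing only once. A learner is free to regularize, reweight, resample, invent data, and combine the results. Does some such procedure reach the rate promised by entropy?

We show that none does. Theorem~\ref{t:tradeoff} determines, up to constants, the best risk for every sample size and every number of minimizations. There are essentially two strategies: minimize once, or minimize about as many times, on a logarithmic scale, as there are words in the codebook. Theorem~\ref{t:every} shows that the obstruction lies next to every symmetric convex theory, and that its size is the expected improvement of the min-risk on pure noise. It is a converse to the Rademacher bound. Both results are unconditional. Theorem~\ref{t:explicit} drops the restriction to learners that work through the min-risk, and obtains a gap from worst-case assumptions about satisfiability.

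The two counts therefore have different jobs. Hard falsification bounds the risk of a learner that knows the theory completely. Soft falsification bounds the risk of a learner that can only fit the theory to data, and for such a learner it cannot in general be improved.

\textbf{Related work.}
That risk minimization can be suboptimal for large classes goes back to \cite{bm}. The two rates above appear together in \cite{rst}; for the role of entropy see also \cite{bc,yb}. On general convex sets, least squares need not be minimax \cite{chatterjee}, and the general minimax estimator of \cite{neykov} is not efficient. Efficient, nearly optimal estimators are known for convex regression \cite{kp} and under additional geometric assumptions \cite{neykov25}. Our results show that additional structure is necessary. To our knowledge, they are the first to show that an efficient least squares routine does not yield an efficient minimax estimator. In the familiar statistical--computational gaps \cite{br,zwj}, the optimization over the model is itself intractable.

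Kothari and Livni \cite{kl} relate efficient agnostic learning to refuting random labels. Daskalakis and Golowich \cite{dg} study learning from the value of the min-risk and ask what it costs in samples, including for real-valued classes. Their lower bound for regression is for noiseless labels, and is stated in terms of a dimension that does not control entropy. We find a polynomial cost for noisy labels, even if the minimizer is returned. Prices for relying on a minimization oracle are also known in online learning \cite{hk} and multicalibration \cite{okoroafor}.

We borrow two devices. Attaching a random spike to a ball is how \cite{brieden} bound the query complexity of computing a diameter; here the spike must stay hidden from a learner whose data point towards it. Encoding a witness with an error-correcting code is used in \cite{ks}, and for learning in \cite{bkst}; here decoding also serves to keep risk minimization easy.

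\section{Measurement}
\label{s:meas}

Let $\X$ be a finite set of inputs. For $w,f\in\bR^\X$ write $\ip wf=\sum_x w(x)f(x)$ and $|f|^2=\ip ff$. Given a distribution $P$ on $\X$, write $\ip wf_P=\sum_xP(x)w(x)f(x)$, with norm $\|f\|_P$. A dataset $\data\in\X^n$ is identified with its empirical distribution.

\begin{defn}
A \textbf{predictor} is an element of $\bR^\X$. A \textbf{theory} is a nonempty compact convex set $\cF$ of predictors with $\cF=-\cF$. Its support function is $h_\cF(w)=\max_{f\in\cF}\ip wf$.
\end{defn}

A predictor with values in $[-1,1]$ is a probabilistic mechanism, which labels $x$ by $\pm1$ with probability $(1\pm f(x))/2$. Convexity and symmetry say that mechanisms can be mixed and their outputs flipped.

\begin{defn}
A \textbf{measurement} of $\cF$ is specified by a convex function $L:\bR^\X\to\bR$. Its output is the \textbf{min-risk} $\min_{f\in\cF}L(f)$, together with the minimizer of least Euclidean norm.

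A \textbf{learner with budget} $q\geq0$ receives labeled data, performs at most $e^q$ measurements, and outputs a predictor $\hat f\in\bR^\X$. It may be adaptive and randomized, and its computation is unrestricted. It has no other access to $\cF$.
\end{defn}

The function $L$ can be the empirical risk on any real or invented dataset, under any convex loss, with any convex penalty. It can also be the distance to a point, which tests membership in $\cF$. Cross-validation, bagging, boosting and random walks on $\cF$ therefore all fit the definition.

\subsection{Risk}

Labels are produced by an unknown supervisor $f^*\in\cF$, in one of two standard ways.

\begin{defn}
Under \textbf{random design}, $\cF\subset[-1,1]^\X$ and the data are $l$ independent pairs $(x_i,y_i)$, where $x_i$ has unknown distribution $P$ and $y_i=\pm1$ has conditional mean $f^*(x_i)$.

Under \textbf{fixed design}, $|\X|=l$, $P$ is uniform, and the data are $y=f^*+g$, where $g$ is a standard Gaussian vector in $\bR^\X$.

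In both cases the \textbf{risk} of a learner is $\bE\|\hat f-f^*\|_P^2$.
\end{defn}

The risk is the amount by which the learner's expected squared error on a future observation exceeds the supervisor's.

\subsection{Concealment}

Given a theory $\cG$ and a predictor $\theta$, let
\begin{equation*}
\cG_\theta:=\conv\big(\cG\cup\{\theta,-\theta\}\big)\subset\cG+[-1,1]\,\theta .
\end{equation*}
Suppose $\theta$ is random, the theory is $\cG_\theta$ and the supervisor is $\theta$. We say the data \textbf{conceal $\theta$ at level $\beta$} if
\begin{equation}
\label{e:conceal}
\Pr\big(|\ip w\theta|>h_\cG(w)\;\big|\;\text{data}\big)\leq\beta\quad\text{for every }w\in\bR^\X .
\end{equation}
This allows $\theta$ to lie far outside $\cG$, provided the learner cannot name a direction in which it does.

\begin{lem}[concealed predictors do not affect measurements]
\label{t:conceal}
Let $\hat f$ be the output of a learner with budget $q$. Let $\hat f_0$ be its output, on the same data and coin flips, if it measures $\cG$ instead of $\cG_\theta$. Then
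\begin{equation*}
\Pr(\hat f\neq\hat f_0)\leq\Pr\big(\text{Eq.~\eqref{e:conceal} fails}\big)+\beta e^q .
\end{equation*}
\end{lem}

\pf
Condition on the coin flips and on data satisfying Eq.~\eqref{e:conceal}. The run on $\cG$ then performs a fixed sequence of at most $e^q$ measurements. By a union bound, it suffices to show that each fixed $L$ has the same output on $\cG$ and $\cG_\theta$ with probability at least $1-\beta$.

For $j\geq1$ let $f_j$ be the unique minimizer of $L_j(f)=L(f)+|f|^2/j$ on $\cG$. By optimality, $L_j$ has a subgradient $-w_j$ at $f_j$ with $\ip{w_j}{f_j}=h_\cG(w_j)$. If $|\ip{w_j}\theta|\leq h_\cG(w_j)$, then $f_j$ also maximizes $\ip{w_j}\cdot$ on $\cG_\theta$, and so minimizes $L_j$ there. Each of these events has probability at least $1-\beta$. Hence, with probability at least $1-\beta$, infinitely many of them occur. On any theory, the minimizers of $L_j$ converge to the least-norm minimizer of $L$, so the two outputs then agree.
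$\blacksquare$

\section{Statistical learning theory}
\label{s:slt}

This section recalls the two capacities and the guarantees they are known to provide.

\begin{defn}
The \textbf{empirical entropy} $\cV(\cF,\data,\gamma)$ is the natural logarithm of the least number of $\|\cdot\|_\data$-balls of radius $\gamma$ that cover $\cF$. A theory has \textbf{exponent} $p$ if $\cF\subset[-1,1]^\X$ and
\begin{equation*}
\cV(\cF,\data,\gamma)\leq(8/\gamma)^p\quad\text{for all datasets $\data$ and all }\gamma>0 .
\end{equation*}
The \textbf{empirical Rademacher complexity} on $\data=(x_1,\ldots,x_n)$ is $\radem(\cF,\data)=\bE\max_{f\in\cF}\frac1n\sum_i\sigma_if(x_i)$, where the $\sigma_i$ are independent uniform signs.
\end{defn}

Empirical entropy is the message length needed to specify a predictor to accuracy $\gamma$. The constant $8$ is chosen for convenience.

\begin{thm}[known bounds under random design]
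\label{t:known}
Let $\cF$ have exponent $p>2$ and let $f^*\in\cF$. There is a constant $C_0\geq1$, depending only on $p$, such that:
\begin{enumerate}
\item[(a)] $\radem(\cF,\data)\leq C_0n^{-1/p}$ for all $\data\in\X^n$, and least squares over $\cF$ on $n$ examples has risk at most $C_0n^{-1/p}$.
\item[(b)] If $\data\sim P^n$ then $\bE\max_{f\in\cF}\big(\|f-f^*\|_P^2-2\|f-f^*\|_\data^2\big)\leq C_0\,n^{-2/p}\ln^3(2n)$.
\item[(c)] Least squares over a finite set $\cN\subset[-1,1]^\X$ on $n$ examples has risk at most
\begin{equation*}
2\min_{f\in\cN}\|f-f^*\|_P^2+C_0(1+\ln|\cN|)/n .
\end{equation*}
\end{enumerate}
\end{thm}

Part (a) is Dudley's entropy integral, followed by symmetrization and contraction; see \cite{rst}. Part (b) is Theorem~1 of \cite{sst} for the squared loss, combined with (a). Part (c) is Theorem~7.1 of \cite{gkkw}.

Under fixed design, each capacity can be summarized by a single number.

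\begin{defn}
Under fixed design, the \textbf{hard} and \textbf{soft capacities} of $\cF$ are
\begin{equation*}
\cV_*(\cF):=\inf_{\gamma>0}\Big[\gamma^2+\frac{\cV(\cF,\X,\gamma)}l\Big]
\quad\text{and}\quad
\radem_*(\cF):=1-\bE\min_{f\in\cF}\|f-g\|_P^2 .
\end{equation*}
\end{defn}

The first is a two-part message length, as in \cite{bc}. The second is one minus the expected min-risk on pure noise, which is the squared-loss counterpart of the formula for Rademacher complexity in \cite[Proposition 17]{b11}. Expanding the square shows that it is a Gaussian version of the offset Rademacher complexity of \cite{lrs}:
\begin{equation}
\label{e:offset}
l\,\radem_*(\cF)=\bE\max_{f\in\cF}\big(2\ip gf-|f|^2\big).
\end{equation}
The following guarantees are standard. We include the short proofs.

\begin{prop}[known bounds under fixed design]
\label{t:fixed}
Least squares over $\cF$ has risk at most $2\radem_*(\cF)$. Learners that know $\cF$ can achieve risk arbitrarily close to $8\cV_*(\cF)$, or less.
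\end{prop}

\pf
Let $\hat f$ be the projection of $y$ onto $\cF$, and let $v=(\hat f-f^*)/2\in\cF$. By convexity,
\begin{equation*}
|\hat f-f^*|^2\leq|y-f^*|^2-|y-\hat f|^2=4\ip gv-4|v|^2\leq2\big(2\ip gv-|v|^2\big),
\end{equation*}
and the first claim follows from Eq.~\eqref{e:offset}.

Now let $\hat f$ be the point nearest to $y$ among the centers $\cN$ of a minimal $\gamma$-cover, and let $f_0\in\cN$ be within $\gamma$ of $f^*$. Rearranging $|y-\hat f|^2\leq|y-f_0|^2$ gives
\begin{equation*}
\tfrac12|\hat f-f^*|^2\leq l\gamma^2-2\ip g{f_0-f^*}+4\max_{u\in(\cN-f^*)/2}\big(\ip gu-\tfrac12|u|^2\big).
\end{equation*}
Since $\bE\exp(\ip gu-|u|^2/2)=1$, the maximum has expectation at most $\ln|\cN|$.
$\blacksquare$

\section{Falsification}
\label{s:fals}

The soft guarantees above cost one measurement. This section shows what it costs to improve on them.

\subsection{Empirical entropy}

Under random design, define the best risk attainable with $l$ examples and budget $q$ by
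\begin{equation*}
\risk_p(l,q):=\sup_\X\;\inf_{\text{learners with budget }q}\;\sup_{\cF,\,P,\,f^*}\;\bE\|\hat f-f^*\|_P^2 ,
\end{equation*}
where $\cF$ ranges over the theories on $\X$ with exponent $p$, and $f^*\in\cF$.

\begin{thm}[examples, measurements and risk]
\label{t:tradeoff}
Let $p>2$. For all $l\geq2$ and $q\geq0$,
\begin{equation}
\label{e:tradeoff}
\risk_p(l,q)\asymp\min\big\{l^{-1/p},\,q^{-2/p}\big\}+l^{-2/(p+2)},
\end{equation}
where the implied constants depend only on $p$.
\end{thm}

\noindent Proof of the lower bound:
Let $\X=\{1,\ldots,n\}$ with $P$ uniform, and let $\cG=\{f:\sum_x|f(x)|^p\leq1\}$. Then $h_\cG$ is the $\ell_{p'}$ norm, where $1/p+1/p'=1$. Let $\theta$ be uniform on $\{-\epsilon,\epsilon\}^\X$. We choose $n$ and $\epsilon<1$ below.

\emph{Step 1: every $\cG_\theta$ has exponent $p$.}
Fix a dataset $\data$ and an integer $k\geq1$. Given $f\in\cG$, round its values on the $k$ most frequent inputs towards zero, to multiples of $k^{-1/p}$, and set its other values to zero. The rounding contributes at most $k^{-2/p}$ to the squared $\|\cdot\|_\data$-error. Each remaining input has frequency at most $1/k$, so by H\"older's inequality these inputs contribute at most $\big(\frac1k\sum_x|f(x)|^p\big)^{2/p}\leq k^{-2/p}$.

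The rounded function is described by at most $k$ integers $z_j$ with $\sum|z_j|\leq\sum|z_j|^p\leq k$. There are at most $2^k\binom{2k}k\leq8^k$ possibilities. The segment $[-1,1]\theta$ is covered to accuracy $1/k$ by $2k+1\leq3^k$ points. Thus $\cV(\cG_\theta,\data,3k^{-1/p})\leq k\ln24$. For $\gamma<1$, taking $k=\lceil(3/\gamma)^p\rceil$ gives entropy at most $7(3/\gamma)^p\leq(8/\gamma)^p$. For $\gamma\geq1$ the entropy is zero.

\emph{Step 2: what the data reveal.}
Let $n_x$ be the number of examples with input $x$, and $S_x$ the sum of their labels. Given the data, the coordinates of $\theta$ are independent, with means
\begin{equation*}
\mu(x)=\epsilon\tanh(S_x\artanh\epsilon).
\end{equation*}
Since $\tanh$ is subadditive on $[0,\infty)$, we have $|\mu(x)|\leq\epsilon^2|S_x|\leq\epsilon^2n_x$. Also $\bE S_x^2\leq l/n+\epsilon^2(l/n)^2$. If $\epsilon^2l/n\leq1/8$, it follows that $\bE\mu(x)^2\leq\epsilon^2/4$. In that case every $\hat f_0$ computed from the data and coin flips alone satisfies
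\begin{equation}
\label{e:bayes}
\bE\|\hat f_0-\theta\|_P^2\geq\epsilon^2-\bE\|\mu\|_P^2\geq\tfrac34\epsilon^2 .
\end{equation}
First take $n=\lceil(8l)^{p/(p+2)}\rceil$ and $\epsilon=n^{-1/p}$. Then $\cG_\theta=\cG$, so measurements say nothing about $\theta$, and Eq.~\eqref{e:bayes} gives the last term of Eq.~\eqref{e:tradeoff}.

\emph{Step 3: the data conceal a much larger $\theta$.}
Now take
\begin{equation*}
n=l,\qquad k=\lceil q\rceil+2,\qquad\epsilon^2=\min\big\{c\,l^{-1/p},\;k^{-2/p}/64\big\}.
\end{equation*}
Since $\bE e^{n_x}\leq e^{e-1}$, the moment $\bE n_x^p$ is bounded in terms of $p$. Moreover $\bE\sum_x|\mu(x)|^p\leq l\epsilon^{2p}\,\bE n_1^p\leq c^p\,\bE n_1^p$. For a small enough $c=c(p)$, Markov's inequality gives $\mu\in\frac12\cG$ with probability at least $15/16$. We claim that such data conceal $\theta$ at level $\beta=2e^{-2k}$.

Let $h_\cG(w)=1$, so that $|\ip w\mu|\leq1/2$. Write $w=w'+w''$, where $w'$ keeps the $k$ coordinates of largest absolute value. By H\"older's inequality, $|\ip{w'}{\theta-\mu}|\leq2\epsilon k^{1/p}\leq1/4$. Every coordinate of $w''$ is at most $k^{-1/p'}$ in absolute value, so $|w''|^2\leq k^{-(2-p')/p'}=k^{2/p-1}$. Hoeffding's inequality gives
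\begin{equation*}
\Pr\big(|\ip{w''}{\theta-\mu}|>\tfrac14\;\big|\;\text{data}\big)\leq2\exp\Big(-\frac{k^{1-2/p}}{32\epsilon^2}\Big)\leq2e^{-2k},
\end{equation*}
which proves the claim.

\emph{Step 4: conclusion.}
We may assume the learner truncates its output to $[-\epsilon,\epsilon]$, since this only moves it closer to $\theta$. Its squared error is then at most $4\epsilon^2$. Since $\beta e^q\leq2e^{-4}\leq1/16$, Lemma~\ref{t:conceal} gives $\Pr(\hat f\neq\hat f_0)\leq1/8$. By Eq.~\eqref{e:bayes}, the risk averaged over $\theta$ is at least $\frac34\epsilon^2-\frac12\epsilon^2=\frac14\epsilon^2$. This gives the first term of Eq.~\eqref{e:tradeoff}.
$\blacksquare$

\medskip
\noindent Proof of the upper bound:
One measurement achieves risk $C_0l^{-1/p}$ by Theorem~\ref{t:known}(a). It remains to achieve risk $O(q^{-2/p}+l^{-2/(p+2)})$ when $q\geq8$. Put
\begin{equation*}
m=\lfloor q/8\rfloor,\qquad\gamma=32C_0m^{-1/p},\qquad Q=\lfloor e^q\rfloor\geq64\cdot9^mm^3\geq64\cdot9^m\gamma^{-6}.
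\end{equation*}
Let $\data$ consist of the first $\lfloor l/2\rfloor$ inputs. Let $U$ be the law of a pair $(x,\sigma)$, where $x$ is drawn from $\data$ and $\sigma$ is an independent uniform sign. In each round $t=1,\ldots,Q$ the learner draws $m$ fresh pairs from $U$, and measures the misclassification rate $L(f)=\frac1m\sum_j(1-\sigma_jf(x_j))/2$. Let $s_t$ be the minimizer. Let $K_t=\conv\{0,s_1,\ldots,s_t\}\subset\cF$, and let $d_t\leq1$ be the $\|\cdot\|_\data$-distance from $f^*$ to $K_t$. In Steps 1 and 2 we condition on $\data$.

\emph{Step 1: random labels occasionally probe any given direction.}
Fix $w$ with $\|w\|_\data=1$. We claim that, with probability at least $9^{-m}/4$, a round returns $s$ with
\begin{equation}
\label{e:probe}
\ip ws_\data\geq\ip w{f^*}_\data-\gamma/2 .
\end{equation}
Let $\nu$ have density $(1+|w(x)|+\sigma w(x))/Z$ with respect to $U$. The normalizing constant $Z$ lies in $[1,2]$, and $\bE_\nu[\sigma f(x)]=\ip wf_\data/Z$. Suppose the $m$ pairs were drawn from $\nu$. By symmetrization and Theorem~\ref{t:known}(a),
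\begin{equation*}
\bE\max_{f\in\cF}\Big|\frac1m\sum_j\sigma_jf(x_j)-\frac{\ip wf_\data}Z\Big|\leq2C_0m^{-1/p}=\frac\gamma{16}.
\end{equation*}
The event $A$ that the maximum is at most $\gamma/8$ therefore has $\nu^m(A)\geq1/2$, and it implies Eq.~\eqref{e:probe}. The density of $\nu$ is at most $1+2|w(x)|$, so its second moment under $U$ is at most $9$. By Cauchy--Schwarz, $\nu^m(A)^2\leq9^mU^m(A)$, which proves the claim.

\emph{Step 2: the hull approaches $f^*$.}
We use a Frank--Wolfe step \cite{fw}, in the analysis only. Suppose $d=d_t>\gamma$. Let $u$ be a point of $K_t$ nearest to $f^*$, and let $w=(f^*-u)/d$. If $s=s_{t+1}$ satisfies Eq.~\eqref{e:probe}, then $\ip{f^*-u}{s-u}_\data\geq d^2/2$. Since $\|s-u\|_\data\leq2$, taking $\lambda=d^2/8$ gives
\begin{equation*}
d_{t+1}^2\leq\|f^*-u-\lambda(s-u)\|_\data^2\leq d^2-\lambda d^2+4\lambda^2\leq d^2-\gamma^4/16 .
\end{equation*}
The sequence $d_t$ never increases, so $\bE d_{t+1}^2\leq\bE d_t^2-\frac{\gamma^4}{64\cdot9^m}\Pr(d_Q>\gamma)$ for each $t<Q$. Summing over $t$ gives $\Pr(d_Q>\gamma)\leq64\cdot9^m/(\gamma^4Q)\leq\gamma^2$. Hence $\bE d_Q^2\leq2\gamma^2$.

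\emph{Step 3: selection.}
Put $\eta=l^{-1/(p+2)}$. Without further measurements, the learner finds a maximal set $\cN\subset K_Q$ whose points are more than $\eta$ apart in $\|\cdot\|_\data$. It outputs the least squares fit over $\cN$ to the remaining examples. We have $\ln|\cN|\leq(16/\eta)^p=16^p\,l\eta^2$, and some point of $\cN$ is within $d_Q+\eta$ of $f^*$ in $\|\cdot\|_\data$. Since $l^{-2/p}\ln^3(2l)=O(\eta^2)$, parts (b) and (c) of Theorem~\ref{t:known} bound the risk by $O(\gamma^2+\eta^2)$.
$\blacksquare$

\medskip
The theorem has three regimes:
\begin{equation*}
\risk_p(l,q)\asymp\left\{\begin{array}{lll}
l^{-1/p} & \text{if }q\leq\sqrt l & \big(\text{one measurement is as good as }e^q\big)\\[2pt]
q^{-2/p} & \text{if }\sqrt l\leq q\leq l^{p/(p+2)} & \big(\text{measurements are the bottleneck}\big)\\[2pt]
l^{-2/(p+2)} & \text{if }q\geq l^{p/(p+2)} & \big(\text{entropy's promise is kept}\big).
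\end{array}\right.
\end{equation*}
To reach risk $\epsilon^2$, a learner needs either order $\epsilon^{-2p}$ examples, in place of the $\epsilon^{-(p+2)}$ that suffice statistically, or a budget of order $\epsilon^{-p}$. The latter is the message length of the supervisor at resolution $\epsilon$. \emph{Using a short message to save examples takes a number of measurements exponential in its length.}

\subsection{Empirical Rademacher complexity}

Theorem~\ref{t:tradeoff} concerns the worst theory with a given exponent. We now start from an arbitrary theory, under fixed design, and show that its ability to fit noise is by itself enough to conceal a predictor.

We need one fact from convex geometry. Let $\|\cdot\|_\cF$ be the norm on the span of $\cF$ whose unit ball is $\cF$. The \textbf{$K$-convexity constant} $\kappa(\cF)\geq1$ is the least constant such that
\begin{equation}
\label{e:kconvex}
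\bE\Big\|\sum_ig_i\,\bE\big[g_i\,\psi(g)\big]\Big\|_\cF^2\leq\kappa(\cF)^2\;\bE\|\psi(g)\|_\cF^2
\end{equation}
for every function $\psi$ of a standard Gaussian vector $g$ with values in that span. Pisier's theorem states that $\kappa(\cF)=O(\ln(1+l))$ for every theory in $\bR^l$ \cite[Chapter 2]{pisier}. For ellipsoids, such as the balls used in kernel methods, $\kappa=1$.

\begin{thm}[converse to the Rademacher bound]
\label{t:every}
Let $\cF$ be any theory, under fixed design, and let $1\leq q\leq l\,\radem_*(\cF)$. There are an ellipsoid $\cE$ and a set $\Theta$ of predictors such that, with $\cG=\cF+\cE$:
\begin{enumerate}
\item[(i)] The perturbation is small: $\|e\|_P^2\leq q/l$ for all $e\in\cE$, and $\radem_*(\cE)\leq2\sqrt{\radem_*(\cF)\,q/l}$.
\item[(ii)] Both capacities are preserved: for all $\theta\in\Theta$,
\begin{equation*}
\radem_*(\cG_\theta)\leq10\,\radem_*(\cF)\quad\text{and}\quad\cV_*(\cG_\theta)\leq3\cV_*(\cF)+\frac{8q+\ln l}l .
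\end{equation*}
\item[(iii)] For every learner with budget $q$ there is a $\theta\in\Theta$ such that, on theory $\cG_\theta$ with supervisor $\theta$, its risk is at least
\begin{equation*}
\frac{\radem_*(\cF)}{6000\,\kappa(\cF)} .
\end{equation*}
\end{enumerate}
\end{thm}

\pf
Write $\tau=l\,\radem_*(\cF)$ and $\kappa=\kappa(\cF)$. Note that $1\leq q\leq\tau\leq l$.

\emph{Step 1: linearize the fit to noise.}
Let $\Pi$ be the Euclidean projection onto $\cF$. It is $1$-Lipschitz, and is the gradient of the convex function $y\mapsto\max_{f\in\cF}(\ip yf-|f|^2/2)$. Its Jacobian is therefore almost everywhere symmetric, with eigenvalues in $[0,1]$. By Gaussian integration by parts,
\begin{equation*}
J:=\bE\big[\Pi(g)g^\top\big]=\bE\,\nabla\Pi(g),\qquad\text{so}\qquad0\preceq J\preceq I .
\end{equation*}
By Eq.~\eqref{e:offset}, $\tau=2\tr J-\bE|\Pi(g)|^2$. Since $0\in\cF$, we have $|\Pi(g)|^2\leq\ip g{\Pi(g)}$. Hence $\tau/2\leq\tr J\leq\tau$. Applying Eq.~\eqref{e:kconvex} to $\psi=\Pi$ gives $\bE\|Jg\|_\cF\leq\kappa$. Define
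\begin{equation*}
\Lambda=\frac J{32\kappa},\qquad\cE=\big\{\Lambda^{1/2}u:|u|\leq\rho\big\},\qquad\Theta=\big\{\theta:|\theta|^2\leq\tau\big\},
\end{equation*}
where $\rho^2=2q+2\ln64\leq11q$.

\emph{Step 2: capacities.}
Points of $\cE$ satisfy $|e|^2\leq\rho^2/32\leq q$, and $\bE h_\cE(g)\leq\rho\sqrt{\tr\Lambda}\leq\sqrt{q\tau}$. With Eq.~\eqref{e:offset}, this proves (i).

For $\theta\in\Theta$, each point of $\cG_\theta$ has the form $f+v$, with $f\in\cF$ and $v\in\cE+[-1,1]\theta$. In particular $|v|^2\leq4\tau$. Since $|f+v|^2\geq|f|^2/2-|v|^2$,
\begin{equation*}
2\ip g{f+v}-|f+v|^2\leq2\big(2\ip g{f/2}-|f/2|^2\big)+4\tau+2h_\cE(g)+2|\ip g\theta| .
\end{equation*}
Maximizing and taking expectations gives $l\,\radem_*(\cG_\theta)\leq6\tau+2\sqrt{q\tau}+2\sqrt\tau\leq10\tau$.

The segment $[-1,1]\theta$ is covered by at most $2\sqrt l+1$ Euclidean unit balls. Hence
\begin{equation*}
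\cV\big(\cG_\theta,\X,\gamma+(\sqrt q+1)/\sqrt l\,\big)\leq\cV(\cF,\X,\gamma)+\ln(2\sqrt l+1).
\end{equation*}
The squared radius on the left is at most $3\gamma^2+3(q+1)/l$, which completes (ii).

\emph{Step 3: concealment.}
Draw $\theta\sim N(0,\Lambda)$ and let $y=\theta+g$. Given $y$, the law of $\theta$ is $N(\mu,\Gamma)$, where
\begin{equation*}
\Gamma=\Lambda(I+\Lambda)^{-1},\qquad\mu=\Gamma y,\qquad\Lambda/2\preceq\Gamma\preceq\Lambda .
\end{equation*}
The vector $\mu$ is a centered Gaussian with covariance $\Lambda^2(I+\Lambda)^{-1}\preceq\Lambda^2$. So $\Lambda g$ is distributed as $\mu$ plus an independent centered Gaussian, and Jensen's inequality gives $\bE\|\mu\|_\cF\leq\bE\|\Lambda g\|_\cF\leq1/32$. Thus $\mu\in\cF$ with probability at least $31/32$.

Since $h_\cG(w)=h_\cF(w)+\rho|\Lambda^{1/2}w|$, whenever $\mu\in\cF$ we have, for every $w$,
\begin{equation*}
\Pr\big(|\ip w\theta|>h_\cG(w)\;\big|\;y\big)\leq\Pr\big(|\ip w{\theta-\mu}|>\rho|\Lambda^{1/2}w|\;\big|\;y\big)\leq2e^{-\rho^2/2}=\frac{e^{-q}}{32}.
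\end{equation*}
By Lemma~\ref{t:conceal}, $\Pr(\hat f\neq\hat f_0)\leq2/32$. By Markov's inequality, $\Pr(\theta\notin\Theta)\leq1/32$.

\emph{Step 4: conclusion.}
Given $y$ and the coin flips, $\hat f_0$ is fixed. Among balls of a given radius, $N(\mu,\Gamma)$ gives most mass to the one centered at $\mu$, by Anderson's inequality. The variable $W=|\theta-\mu|^2$ has $\bE W=\tr\Gamma$ and $\bE W^2\leq3(\tr\Gamma)^2$. The Paley--Zygmund inequality therefore gives
\begin{equation*}
\Pr\big(|\hat f_0-\theta|^2>\tfrac14\tr\Gamma\big)\geq\Pr\big(W>\tfrac14\tr\Gamma\big)\geq\tfrac3{16}.
\end{equation*}
Now $\frac14\tr\Gamma\geq\tau/(512\kappa)$. So with probability at least $3/32$ we have both $\theta\in\Theta$ and $|\hat f-\theta|^2>\tau/(512\kappa)$. Some fixed $\theta\in\Theta$ attains this probability, which proves (iii).
$\blacksquare$

\medskip
Take $q$ of order $\ln l$, which allows polynomially many measurements. Proposition~\ref{t:fixed} and Theorem~\ref{t:every} then describe the worst-case risk on the theories $\cG_\theta$, up to constants:
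\begin{equation*}
\begin{array}{lcl}
\big(\text{least squares}\big) & \lesssim & \radem_*(\cF)\\[2pt]
\big(\text{any learner with budget }q\big) & \gtrsim & \radem_*(\cF)/\ln l\\[2pt]
\big(\text{best learner that knows the theory}\big) & \lesssim & \cV_*(\cF)+(\ln l)/l .
\end{array}
\end{equation*}
For example, the Euclidean unit ball has $\cV_*\leq1/l$ and $\radem_*\asymp l^{-1/2}$.

The proof has a simple reading. The data move the learner's best guess about $\theta$ only as far as $\mu$. The theory already contains $\mu$, because it needs such predictors to fit noise. Whatever direction the learner tries, the old predictors do as well as the true one, and the true one is never returned.

\begin{rem}
The perturbation $\cE$ cannot be dropped. If $\cF=[-\eta,\eta]^\X$ and $\theta\notin\cF$, then maximizing the coordinates one at a time over $\cF_\theta$ reveals $\pm\theta$. A learner that knows $\cF$ then knows the whole theory, and achieves risk $O(\eta^2+1/l)$ by projecting onto the line through $\theta$. In contrast $\radem_*(\cF)\asymp\eta$ for $\eta\leq1$.
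\end{rem}

\subsection{Explicit theories}

So far the learner has met the theory only through the min-risk. We now hand it a complete definition, and restrict its running time instead. The design is fixed.

Let $\varphi$ be a 3-CNF formula in $k$ variables, and let $r$ be the least prime with $r\geq9k^2$. Take $\X=\mathbb F_r\times\mathbb F_r$, so that $l=r^2\asymp k^4$. Choose a rational $a>0$ such that $\tau:=a^2r$ lies in $[3,k]$. For $s\in\{0,1\}^k$, let $\theta_s$ equal $a$ on the graph of the polynomial $\sum_js_jt^{j-1}$, and $0$ elsewhere. Then $|\theta_s|^2=\tau$. Define
\begin{equation*}
\cF_{\varphi,a}:=\conv\Big(\{f:|f|\leq1\}\cup\{\pm\theta_s:s\text{ satisfies }\varphi\}\Big).
\end{equation*}

We use two published algorithms. The first is weighted polynomial reconstruction \cite{gs}: given nonnegative integer weights $W$ on $\mathbb F_r^2$, one can list all polynomials of degree at most $k$ whose graph has total weight greater than $\sqrt k\,|W|$, in time polynomial in $r$ and $\sum_xW(x)$. The second is the ellipsoid method \cite[Chapter 4]{gls}: suppose a convex body lies between two known concentric balls, and linear functions can be maximized over it to $b$ bits of accuracy in polynomial time. Then convex quadratic functions can be minimized over it to $b$ bits of accuracy in polynomial time.

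\begin{thm}[easy to fit, hard to use]
\label{t:explicit}
\leavevmode
\begin{enumerate}
\item[(i)] Given $(\varphi,a)$ and any rational labeled dataset, least squares over $\cF_{\varphi,a}$ can be solved to $b$ bits of accuracy in time polynomial in $b$ and the input length. Its risk is at most $4\tau/l$.
\end{enumerate}
Suppose further that $\varphi$ has exactly one satisfying assignment $s$.
\begin{enumerate}
\item[(ii)] Some estimator has risk at most $2/l$ for every supervisor in $\cF_{\varphi,a}$.
\item[(iii)] Suppose a randomized algorithm reads $(\varphi,a)$ and $y$, runs in time $T$, and has risk at most $\tau/(4l)$ for the supervisor $\theta_s$. Then $s$ can be found from $(\varphi,a)$ alone, with probability at least $2/3$, in time $e^\tau$ times a polynomial in $T$ and the input length.
\end{enumerate}
\end{thm}

\pf
We first show that, given a rational $w\neq0$, all $s$ with $\ip w{\theta_s}>|w|$ can be listed in polynomial time. Rescale so that $1/2\leq|w|\leq1$, and set $W(x)=\lfloor r\max\{w(x),0\}\rfloor$. Note that $1/a\geq3\sqrt k\geq\sqrt k+2$. If $\ip w{\theta_s}>|w|$, the corresponding graph has total weight greater than
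\begin{equation*}
r|w|/a-r\;\geq\;r|w|\,(1/a-2)\;\geq\;\sqrt k\,r|w|\;\geq\;\sqrt k\,|W| ,
\end{equation*}
so polynomial reconstruction finds it.

(i) To maximize $\ip w\cdot$ over $\cF_{\varphi,a}$, compute the lists for $w$ and $-w$, discard assignments that do not satisfy $\varphi$, and compare the remaining candidates with $w/|w|$. The theory lies between the balls of radius $1$ and $\sqrt\tau$, so the ellipsoid method applies. The risk bound holds because the diameter is at most $2\sqrt\tau$.

(ii) Every point of the theory is within Euclidean distance $1$ of the line through $\theta_s$. Projecting $y$ onto this line incurs squared bias at most $1$ and variance $1$.

(iii) Let $A$ be the event that $|\hat f-\theta_s|^2\leq\tau/2$. On $A$ we have $\hat f\neq0$ and
\begin{equation*}
\ip{\hat f}{\theta_s}\geq\tfrac12\big(|\hat f|^2+\tau/2\big)\geq|\hat f|\sqrt{\tau/2}>|\hat f| ,
\end{equation*}
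so $s$ appears in the list for $w=\hat f$. By Markov's inequality, $A$ has probability at least $1/2$ when $y=\theta_s+g$. The density of $N(\theta_s,I)$ with respect to $N(0,I)$ has second moment $e^\tau$. By Cauchy--Schwarz, $A$ has probability at least $e^{-\tau}/4$ when $y=g$ is pure noise.

The algorithm reads at most $T$ bits of $y$, and these can be sampled to within total variation $e^{-\tau}/8$ in polynomial time. Run it on $\lceil16e^\tau\rceil$ independent noise vectors, and test every listed assignment against $\varphi$.
$\blacksquare$

\begin{cor}[efficient least squares does not give efficient minimax estimation]
\label{t:hard}
Consider the theories $\cF_{\varphi,a}$ for which $\varphi$ has exactly one satisfying assignment. Least squares takes polynomial time and has risk $O(l^{-3/4})$, and the minimax risk is at most $2/l$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has worst-case risk $O((\ln l)/l)$ on all of them.
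\item[(b)] Under the randomized exponential time hypothesis, there is a $c>0$ such that no algorithm running in time $2^{o(l^{1/4})}$ has worst-case risk at most $c\,l^{-3/4}$ on all of them with $l$ large.
\end{enumerate}
\end{cor}

\pf
(a) Suppose the risk is at most $C(\ln l)/l$. For large $k$, choose $a$ so that $4C\ln l\leq\tau\leq8C\ln l$. Theorem~\ref{t:explicit}(iii) then finds unique satisfying assignments in randomized polynomial time, which implies $\mathrm{NP}=\mathrm{RP}$ \cite{vv}.

(b) The hypothesis says that, for some $\delta'>0$, 3-SAT on $k$ variables has no randomized algorithm running in time $O(2^{\delta'k})$. By \cite{cikp}, the same then holds, with some $\delta\in(0,1)$, for formulas that have at most one satisfying assignment. Choose $a$ so that $\delta k/4\leq\tau\leq\delta k/2$. Since $k\asymp l^{1/4}$, we have $c\,l^{-3/4}\leq\tau/(4l)$ for a small enough $c$. Theorem~\ref{t:explicit}(iii) would then give running time $e^{\delta k/2}2^{o(k)}=O(2^{\delta k})$, a contradiction.
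$\blacksquare$

\section{Discussion}

A probabilistic theory can rule out almost every hypothesis at the resolution that matters, and still be flexible enough at finer resolutions to absorb noise. Entropy ignores the fine flexibility, and so can a learner who knows the theory. The min-risk cannot ignore it. Hard falsifications are thus facts about the min-risk as a function, but no feasible number of its outputs need reveal them. The soft count is visible in a single run on random labels, and it is the one a general-purpose learner can rely on.

This also gives a defense of empirical risk minimization. Its slow rate on large theories is usually regarded as a defect of the method. By Theorem~\ref{t:tradeoff}, the rate is optimal in the worst case among all procedures that solve fewer than $e^{\sqrt l}$ convex problems over the theory. Efficient estimators that do better, such as those in \cite{kp,neykov25}, must use something more. In our examples, being able to \emph{maximize} a convex function such as the norm would expose $\theta$ at once.

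Three questions remain open. We do not know whether the factor $\kappa(\cF)$ in Theorem~\ref{t:every} is necessary. For theories with minimax risk about $1/l$, Corollary~\ref{t:hard} gives the lower bound $l^{-3/4}$, whereas the bound for measurements is $l^{-1/2}$. Finally, our explicit theories use a fixed design, and it would be interesting to derive the rate $l^{-1/p}$ of Theorem~\ref{t:tradeoff} from a standard complexity assumption.

\end{document}
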